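# Kernel Observers Revisited: A Short Proof of a Corrected Observability Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Kingravi, Maske and Chowdhary that an $\ell$-shaded observation matrix makes an $M$-dimensional system with nonzero real eigenvalues and cyclic index $\ell$ observable from any $M$ distinct times. As printed, the theorem is false, already for $M=2$. We prove it with two corrections. The column condition must hold in Jordan coordinates, and either the times must include $M$ consecutive integers or the eigenvalues must share a sign. The proof consists of one linear dependence and Rolle's theorem for polynomials, and covers Jordan blocks of every size at once. We also show that the uncorrected statement holds for almost every system of each real Jordan type, and determine which sets of exactly $M$ times work for all nonzero real spectra.

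## 1 Introduction

A kernel observer [1] models a time-varying function by $M$ weights that evolve under a matrix $A$ and are measured through an observation matrix $K$. The main theorem of [1] (Theorem 1) claims that the weights can be recovered from any $M$ distinct times under two assumptions:

- $A$ has nonzero real eigenvalues and cyclic index $\ell$.
- $K$ is *$\ell$-shaded*: it is a stack of $\ell$ matrices, none having a zero column, and any $\ell$ of its columns are linearly independent.

This statement cannot be proved literally, as the two counterexamples in Section 3 show. Section 4 gives a short, self-contained proof of the corrected statement described in the abstract. Section 5, which that proof does not use, establishes how much more of the original claim survives.

### 1.1 Related Work

The argument in [1] treats diagonal $A$ and examines the columns belonging to one eigenvalue. For Jordan blocks it refers to the block-matrix rank computation given for its Proposition 1. An earlier version for diagonalizable systems appears in [2].

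The corrected statement can also be assembled from known results, so our contribution is the proof. Consecutive times are covered by the eigenvector test of Hautus [3]; see also the criterion in Jordan coordinates of Aldroubi et al. [4]. Irregular times are studied in [5, 6] for continuous systems and in [7, 8] for discrete ones. The shortest route we know from this literature has four stages:

1. Compute the powers of the Jordan blocks.
2. Extend each output to an exponential polynomial $\sum_i q_i(t)e^{t\log\lambda_i}$ in a real variable $t$.
3. Prove that such a function has fewer than $M$ zeros unless it vanishes identically [9]. A recent simple proof is in [5].
4. Prove and apply the Hautus test.

The closest recent work is that of Rajaei [8], who considers the orbit of a single vector. That paper uses Descartes' rule of signs for diagonalizable matrices, and turns to stages 1–3 for Jordan blocks.

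We borrow two classical ideas. The first is to produce an eigenvector by removing a linear factor from an annihilating polynomial. This is a standard proof of the Hautus test, and for consecutive times our argument essentially reduces to it. The second is the weak form of Descartes' rule, which underlies the usual proof that generalized Vandermonde matrices are nonsingular [8, Lemma 3], [9].

The simplification comes from building the eigenvector directly out of the sampled states. Stages 1 and 2 then disappear, stage 3 shrinks to a fact about ordinary polynomials, and stage 4 needs no separate argument.

## 2 Preliminaries on Minimal Polynomials and Jordan Structure

Let $A\in\mathbb R^{M\times M}$ and $K\in\mathbb R^{N\times M}$. In the kernel model, $K_{ij}=\psi_j(x_i)$ for basis functions $\psi_j$ and sensor locations $x_i$. The noiseless system is
$$w_{\tau+1}=Aw_\tau,\qquad y_\tau=Kw_\tau .$$
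For a set $\Upsilon=\{\tau_1<\dots<\tau_L\}$ of nonnegative integers, put
$$\mathcal O_\Upsilon=\begin{bmatrix}KA^{\tau_1}\\ \vdots\\ KA^{\tau_L}\end{bmatrix}.$$
We call the system *observable from $\Upsilon$* if $\mathcal O_\Upsilon$ has rank $M$. Observability in the usual sense is the case $\Upsilon=\{0,\dots,M-1\}$.

The *minimal polynomial* of a vector $w\neq0$ is the monic polynomial $\xi$ of least degree with $\xi(A)w=0$. Division with remainder shows that $p(A)w=0$ exactly when $\xi\mid p$. In particular, $\xi$ divides the characteristic polynomial, by Cayley–Hamilton. Hence $1\le\deg\xi\le M$, and every root of $\xi$ is an eigenvalue of $A$. Roots are always counted with multiplicity.

Following [1], a real Jordan decomposition $A=P\Lambda P^{-1}$ is called *full-rank* when all eigenvalues are real and nonzero. The *cyclic index* $\ell$ is the number of summands in the rational canonical decomposition of $A$. Equivalently, it is the largest number of Jordan blocks that share an eigenvalue [2, eq. (17)].

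## 3 Discussion of the Hypotheses

Two small systems show why the original statement needs correcting. Take the Gaussian kernel on $\mathbb R$, with centers $\pm1$ and one sensor at $0$. Then $K=\kappa\,[\,1\;\;1\,]$ with $\kappa>0$, and this matrix is $1$-shaded.

**The coordinates matter.** Let $A=\begin{bmatrix}2&1\\1&2\end{bmatrix}$. Its eigenvalues are $1$ and $3$, so $\ell=1$ and the assumptions of [1] hold. But $w=(1,-1)^T$ satisfies $Aw=w$ and $Kw=0$, so the system is not observable from any set of times.

The cause is that $KA^\tau=(KP)\Lambda^\tau P^{-1}$, and $KP$ need not inherit the column condition from $K$. In fact, whenever $\operatorname{rank}K<M$, choosing the first column of $P$ in $\ker K$ hides an eigenvector, whatever $\Lambda$ is. Any guarantee for fewer than $M$ sensors must therefore involve $P$.

**The signs matter.** Let $A=\operatorname{diag}(1,-1)$, so that $\ell=1$ and $P=I$. If all times in $\Upsilon$ are even, every row of $\mathcal O_\Upsilon$ equals $K$, and the rank is $1$ however large $\Upsilon$ is. Thus one cannot allow both arbitrary times and arbitrary signs, even in Jordan coordinates. Theorem 1 below allows either one.

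## 4 Proof of the Main Theorem

**Definition 1. (Shadedness in Jordan Coordinates)** Let $A=P\Lambda P^{-1}$ be a full-rank Jordan decomposition with cyclic index $\ell$. We say that $K$ is *$\ell$-shaded in Jordan coordinates* if any $\ell$ columns of $KP$ are linearly independent.

**Remark 1.** When $A=\Lambda$, as in the proof of Theorem 1 in [1], this is exactly the column condition of [1]. We do not need $K$ to be a stack of $\ell$ matrices without zero columns.

The definition is used only through the following consequence.

**Proposition 1.** *Let $K$ be $\ell$-shaded in Jordan coordinates. If $Av=\lambda v$ and $Kv=0$, then $v=0$.*

*Proof.* The vector $u=P^{-1}v$ satisfies $\Lambda u=\lambda u$. It is therefore supported on the leading positions of the Jordan blocks for $\lambda$, of which there are at most $\ell$. Hence $(KP)u=0$ forces $u=0$. ∎

We also need the weak form of Descartes' rule, with its classical proof.

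**Proposition 2.** *A nonzero real polynomial with at most $m$ terms has fewer than $m$ positive roots, and fewer than $m$ negative roots.*

*Proof.* Fix one of the two open half-lines. A monomial has no roots there. If there are two or more terms, divide by the lowest power of $z$ and differentiate. This removes exactly one term and, by Rolle's theorem, lowers the number of roots on the half-line by at most one. The claim follows by induction. ∎

We can now prove the theorem.

**Theorem 1.** *Let $A$ have a full-rank Jordan decomposition with cyclic index $\ell$, and let $K$ be $\ell$-shaded in Jordan coordinates. Then the system is observable from $\Upsilon$ in each of the following cases:*

*(a) $\Upsilon$ contains $M$ consecutive integers;*

*(b) $|\Upsilon|\ge M$ and the eigenvalues of $A$ all have the same sign.*

*Proof.* Keep only $M$ times $\tau_1<\dots<\tau_M$, consecutive in case (a). Suppose that $\mathcal O_\Upsilon w=0$ with $w\ne0$. Let $\xi$ be the minimal polynomial of $w$, of degree $m\le M$, and write $\xi(z)=(z-\lambda)\eta(z)$.

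Since $\deg\eta=m-1$, any $m$ polynomials are linearly dependent modulo $\eta$. So $\eta$ divides some nonzero real polynomial
$$p(z)=c_1z^{\tau_1}+\dots+c_mz^{\tau_m}.$$
The vector $v=p(A)w$ satisfies
$$Kv=\sum_{j=1}^m c_jKA^{\tau_j}w=0\qquad\text{and}\qquad (A-\lambda I)v=0,$$
the latter because $\xi$ divides $(z-\lambda)p$. By Proposition 1, $v=0$, that is, $\xi\mid p$.

Thus $p$ has the $m$ nonzero real roots of $\xi$. In case (a) this is impossible because $p(z)/z^{\tau_1}$ has degree less than $m$. In case (b) it contradicts Proposition 2. ∎

**Remark 2.** By (a), observability in the usual sense requires no condition on signs. Also, $m$ is at most the degree of the minimal polynomial of $A$, so that degree may replace $M$ in both (a) and (b).

## 5 Scope of the Corrected Theorem

We first show that the statement printed in [1] fails only on a null set. Fix a Jordan type, meaning the block sizes and the assignment of the blocks to $r$ eigenvalues. Write $\Lambda(\mu)$ for the Jordan matrix of this type with eigenvalues $\mu\in\mathbb R^r$.

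**Proposition 3.** *Fix a Jordan type with cyclic index $\ell$, and a matrix $K$ any $\ell$ of whose columns are independent. For Lebesgue-almost every $(P,\mu)\in\mathbb R^{M\times M}\times\mathbb R^r$, the system with $A=P\Lambda(\mu)P^{-1}$ is observable from every $\Upsilon$ with $|\Upsilon|\ge M$.*

*Proof.* Almost every $P$ is invertible. For fixed $\Upsilon$, the matrix $\mathcal O_\Upsilon P$ has blocks $KP\Lambda(\mu)^\tau$, so its $M\times M$ minors are polynomials in $(P,\mu)$. By Theorem 1(b), one of them is nonzero at $P=I$, $\mu=(1,\dots,r)$. That minor vanishes only on a null set, and there are countably many $\Upsilon$. ∎

The application proposed in [1] uses Gaussian kernels and random sensor locations. There the change of coordinates costs nothing.

**Proposition 4.** *Fix $A$ with a full-rank Jordan decomposition and cyclic index $\ell$. Let $\psi_1,\dots,\psi_M$ be translates of a Gaussian on $\mathbb R^d$ with distinct centers. If $N\ge\ell$ sensor locations are drawn independently from a probability density, then $K$ is almost surely $\ell$-shaded in Jordan coordinates.*

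*Proof.* The Gaussian kernel is strictly positive definite, so the $\psi_i$ are linearly independent. Hence so are the functions $g_j=\sum_iP_{ij}\psi_i$, and $(KP)_{ij}=g_j(x_i)$. For each of the finitely many sets $J$ of $\ell$ indices, the vectors $(g_j(x))_{j\in J}$, $x\in\mathbb R^d$, therefore span $\mathbb R^\ell$. Thus $\det[g_j(x_i)]_{i\le\ell,\,j\in J}$ is a real-analytic function of $(x_1,\dots,x_\ell)$ that is not identically zero, and its zero set is null. ∎

Finally, we determine which sets of $M$ times can replace consecutive ones when the signs are unrestricted. Only here do we use the full rule of Descartes [9]: the number of positive roots of a nonzero real polynomial is at most the number of sign changes in its sequence of nonzero coefficients.

**Proposition 5.** *Let $\Upsilon=\{\tau_1<\dots<\tau_M\}$. The following are equivalent:*

*(i) The system is observable from $\Upsilon$ whenever $A$ has a full-rank Jordan decomposition and $K$ is $\ell$-shaded in Jordan coordinates.*

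*(ii) Every gap $\tau_{j+1}-\tau_j$ is odd.*

*Proof.* Assume (ii). If (i) fails, the proof of Theorem 1 gives a nonzero $p=\sum_{j\le m}c_jz^{\tau_j}$ with at least $m$ nonzero real roots. Consider two successive nonzero coefficients $c_i,c_j$, with $i<j$. If $j=i+1$, the gap is odd, so they give a sign change in exactly one of $p(z)$ and $p(-z)$. Otherwise they give at most $2\le j-i$ sign changes in the two polynomials together. The total is at most $m-1$, contradicting Descartes' rule.

Conversely, suppose that some gap $\tau_{j+1}-\tau_j$ is even. Then $z^{\tau_{j+1}}-z^{\tau_j}$ changes sign at $1$ and at $-1$. Add the other $M-2$ exponents one at a time, working outward, so that each new term is the highest or the lowest. Give it a coefficient of sign opposite to the previous highest or lowest coefficient, respectively.

If this coefficient is small enough, the existing sign changes away from $0$ persist. A further one appears at a large or small positive $z$, respectively, where the new term begins to dominate. We end with a nonzero polynomial $p$ that has exponents in $\Upsilon$ and $M$ distinct nonzero real roots $\lambda_1,\dots,\lambda_M$.

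Take $A=\operatorname{diag}(\lambda_1,\dots,\lambda_M)$, so that $\ell=1$, and let $K$ be a single row without zero entries. Then $Kp(A)=0$ is a nontrivial relation among the $M$ rows of $\mathcal O_\Upsilon$, so (i) fails. ∎
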